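# On objective mismatch in molecular retrieval when the uncertainty comes from noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A fingerprint predictor that is Bayes-optimal for similarity can retrieve the wrong molecule. Existing regret bounds quantify this by letting an adversary choose the posterior over candidates. We ask how much mismatch remains when the adversary chooses the candidates and their prior, but the posterior results from independent noisy evidence about each bit. For fingerprints with $w$ active bits and pairwise similarities bounded away from one, the worst expected retrieval regret is $\Theta(\log w/\sqrt w)$. The upper bound holds for the standard bitwise and vectorwise losses, for any number of candidates and at any level of Bayes error. For Gaussian noise we find the leading constant in the limit of dissimilar candidates. Near duplicates can keep the regret from vanishing, but they cannot make retrieval collapse: under Gaussian noise, for equally likely candidates of equal weight, an optimal hit rate $h$ guarantees each of these losses a positive hit rate depending only on $h$.

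## 1 Introduction

Many methods identify a molecule from its tandem mass spectrum by predicting a fingerprint and ranking database candidates against it. De Waele et al. [1] observed a Pareto front between the accuracy of the fingerprint and the hit rate of the ranking. They explained it through regret bounds that grow with posterior uncertainty and with the width of the *similarity band* $[\sigma_{\min},\sigma_{\max}]$, the range of similarities between distinct candidates.

These bounds concern one spectrum with an arbitrary posterior. A hit rate is an average over spectra, whose posteriors are produced by a measurement process. Can that process produce harmful posteriors most of the time?

**Related work.** Regret bounds for multi-label losses [2] and label embeddings [3] also allow arbitrary posteriors, or remove the regret by assuming a margin. Coding theory compares bitwise and blockwise decoding [4], and all-or-nothing theorems describe estimation on either side of a critical noise level [5]. Those results need structure in the code or prior, and do not compare success probabilities at the critical level itself. Appendix A gives details and credits the techniques used here.

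We answer the question for conditionally independent evidence about the bits. Mismatch is costly only when the true molecule has an intermediate posterior probability. We show that this is rare for every candidate set without near duplicates, and we construct candidate sets that attain the resulting rate. We then remove the restriction on near duplicates and prove multiplicative guarantees.

## 2 Problem setting

### 2.1 Retrieval from noisy evidence

Let $\mathcal C=\{c_1,\dots,c_l\}\subset\{0,1\}^m$ consist of $l\ge2$ distinct nonzero fingerprints, identified with their sets of active bits. Put
$$w=\max_j|c_j|,\qquad d=\min_{j\ne k}|c_j\setminus c_k|.$$
We measure the band by cosine similarity. If all fingerprints have the same weight, then $d=(1-\sigma_{\max})w$.

The true index $J$ has prior $\pi$, and $Y=c_J$. Given $J$, we observe independent *readouts* $X_1,\dots,X_m$, where $X_i$ has law $P_{i,1}$ if $i\in Y$ and $P_{i,0}$ otherwise. This independence assumption also underlies classical probabilistic fingerprint scoring [6]. Write $p_j=\mathbb P(J=j\mid X)$ and $q_i=\mathbb P(i\in Y\mid X)$.

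Let $\Lambda_i$ be the density of $P_{i,0}$ divided by that of $P_{i,1}$, evaluated at $X_i$. For $0<\kappa\le\frac12$, the readouts are **$\kappa$-noisy** if there are $\tau_i>0$ with
$$P_{i,1}(\Lambda_i\ge\tau_i)\ge\kappa,\qquad P_{i,1}\big(\Lambda_i\le(1-\kappa)\tau_i\big)\ge\kappa .$$
In words, a substructure that is present does not always leave equally strong evidence. Any binary detector with unequal true and false positive rates, and with sensitivity strictly between zero and one, qualifies for some $\kappa$. So do **Gaussian readouts** $X=sY+Z$, with $s>0$ and $Z\sim N(0,I_m)$.

### 2.2 Decision rules

A **similarity rule** forms a prediction $\hat y$ in one of the following ways and ranks candidates by cosine similarity to it, as in [1]. Ties are broken arbitrarily.

**Bitwise rules.** Here $\hat y_i=\phi(q_i)$ for a nondecreasing link $\phi:[0,1]\to[0,1]$. We require $\phi(q)=1-\phi(1-q)<\frac12$ for $q<\frac12$, and $\phi(q)=O(q^a)$ for some $a>0$. This covers the Bayes predictions for binary cross entropy (BCE), focal loss and bitwise accuracy.

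**Vectorwise rules.** Here $\hat y\neq0$ maximizes $\mathbb E[U(\hat y,Y)\mid X]$, where $U$ is one of
$$U_{\rm Cos}(\hat y,y)=\frac{\langle\hat y,y\rangle}{\|\hat y\|\,\|y\|},\qquad U_{\rm Tan}(\hat y,y)=\frac{\langle\hat y,y\rangle}{\|\hat y\|_1+\|y\|_1-\langle\hat y,y\rangle}.$$
The maximum is taken over $\mathcal C$ (*in-list*), over $\{0,1\}^m$ (*binary*), or over $[0,1]^m$ (*soft*, corresponding to the cosine and IoU losses).

Let $H_K$ be the probability that the rule ranks $c_J$ among its first $K$ candidates. Let $H_K^\star$ be the optimal value, obtained by ranking by posterior probability. The **expected regret** is $\mathcal R_K=H_K^\star-H_K$. Logarithms are natural. Unless stated otherwise, $C$ denotes a constant depending at most on $\phi$, which may change between occurrences.

## 3 Theoretical analysis

### 3.1 Bayes-risk analysis

**Illustrative example.** Give the candidates $110100$, $101010$, $011001$, $111000$ posterior probabilities $\frac13,\frac13,\frac13,0$. The last has expected cosine similarity $\frac23$, against $\frac59$ for each of the others. The soft cosine rule therefore never retrieves the truth, although a hit rate of $\frac13$ is available.

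Such failures require that no candidate be almost certain. The following lemma, proved in Appendix B, contains all that our guarantees use about the rules.

**Lemma 3.1 (Stability of similarity rules).** *Every similarity rule has the following properties.*

*(a) If $p_j\ge1-(2w)^{-C}$, it ranks $c_j$ first.*

*(b) Suppose all weights are equal, and let $D_j=\#\{i:|q_i-c_{j,i}|>\frac1{32}\}$. Then its first-ranked candidate differs from $c_j$ in at most $CD_j$ bits. In particular, it ranks $c_j$ first if $p_j\ge\frac{31}{32}$.*

Noise prevents the posterior of the true molecule from settling at an intermediate value.

**Theorem 3.2 (Anti-concentration of the posterior odds).** *Let $d\ge1$, let $\pi$ be arbitrary, and put $F=(1-p_J)/p_J$. For $\kappa$-noisy readouts and $0<a<b$,*
$$\mathbb P(a\le F\le b)\le\frac{3\sqrt w}{\kappa^3d}\Big(1+\log\frac ba\Big).$$
*For Gaussian readouts, this probability is at most $\sqrt w\log(b/a)/(\sqrt{2\pi}\,sd)$.*

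The proof is in Appendix C. Every competitor lacks at least $d$ of the true molecule's bits, so fluctuations in the total evidence on those bits move all competitors together.

### 3.2 Regret analysis

**Theorem 3.3 (Expected regret under noise).** *For $d\ge1$, $\kappa$-noisy readouts, any prior and any similarity rule,*
$$\mathcal R_K\le \frac{C}{\kappa^3}\,\frac{\sqrt w}{d}\,\log(2Kw).$$
*For equal weights, the right side is $C\kappa^{-3}\log(2Kw)/\big((1-\sigma_{\max})\sqrt w\big)$.*

The proof is in Appendix C. The bound involves neither $l$, $m$, $\sigma_{\min}$ nor the Bayes error. It applies when the candidate list is long enough to keep the optimal hit rate far from both zero and one. Since a vectorwise rule is exactly optimal for its similarity, the bound also limits the range of hit rates spanned by the Bayes-level Pareto front.

Because the prior is arbitrary, the spectrum may carry any additional information. It suffices that the readouts be independent and $\kappa$-noisy given that information and $J$.

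The rate cannot be improved, even for bands that shrink to zero.

**Theorem 3.4 (Matching lower bound).** *Suppose all bits have the same readout laws $P_0\ne P_1$, which are mutually absolutely continuous. Suppose $\psi=\log(dP_1/dP_0)$ has a finite third absolute moment under $P_1$, and let $V$ be its variance under $P_1$. For every large $w$, there is a set of equally likely candidates of weight $w$, with $\sigma_{\max}\le1/\log w$, on which*
$$\mathcal R_1\ge(1-o(1))\frac{\log w}{\sqrt{8\pi Vw}}$$
*for the BCE rule, the soft cosine rule and both in-list rules.*

The construction in Appendix D has one hub that resembles all other candidates. Over a range of log-likelihoods of length about $\frac12\log w$, the truth beats each ordinary competitor but is outweighed by their sum. Throughout this range, the hub is retrieved.

For Gaussian readouts the constants match, and the noise level can be eliminated from the bound.

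**Corollary 3.5 (Gaussian readouts).** *Consider equal weights and $\sigma_{\max}\le\sigma$, where $0<\sigma<1$.*

*(a) If $\rho=1/(\sqrt{2\pi w}\,(1-\sigma)s)\le1$, then $\mathcal R_1\le\rho\log(31e/\rho)$ for every prior and similarity rule.*

*(b) Let $\mathcal R(l,\sigma)$ be the supremum of $\mathcal R_1$ over all $s,w,m$ and all such sets of $l$ equally likely candidates. Then*
$$\frac1{4\sqrt\pi}\le\limsup_{l\to\infty}\frac{\sqrt{\log l}}{\log\log l}\,\mathcal R(l,\sigma)\le\frac1{4\sqrt\pi\,(1-\sigma)}.$$
*The upper bound holds for every similarity rule, and the lower bound for those of Theorem 3.4.*

### 3.3 Candidate sets with near duplicates

Some separation is necessary for vanishing regret. Fix an instance from Theorem 3.4 and append bits shared by all candidates. The posterior and the BCE ranking do not change, so the regret stays constant while $w\to\infty$ and $\sigma_{\max}\to1$. Our last result shows that total failure is nevertheless impossible.

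**Theorem 3.6 (No collapse of retrieval).** *Consider Gaussian readouts at any noise level and any $l$ equally likely candidates of equal weight. Put $h=H_1^\star$. Every similarity rule satisfies*
$$H_1\ge\max\Big\{(h/2)^{C\log\log(16l)},\ \exp(-Ch^{-6})\Big\}.$$

The proof is in Appendix E. No assumption is made on the band. The first bound is polynomial up to a doubly logarithmic factor in the exponent. The second depends on $h$ alone. Thus, along any sequence of such problems, a similarity rule has vanishing hit rate only if every retrieval method does.

The condition on the prior cannot be dropped. Use the probabilities of the illustrative example as a prior and let $s\to0$. The soft cosine rule then has $H_1\to0$, while $h\ge\frac13$.

## 4 Discussion

Under independent evidence, uncertainty and a wide similarity band do not suffice to sustain an objective mismatch as fingerprints become richer. A persistent gap must have another source, such as nearly nested candidates, dependent errors between bits, or a predictor that is not Bayes-optimal for the candidate list. The last case includes predictors that do not know which list will be searched.

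These conclusions are asymptotic. The constants give no useful numerical guarantee for lists of 256 candidates, and we have not tested the model on spectra. The lower bound uses exponentially many candidates and bits. We do not claim that Theorem 3.6 is tight, and we do not know whether $H_1\ge(h/2)^C$ always holds.

## References

[1] G. De Waele, M. Wydmuch, K. Dembczyński, W. Kotłowski, W. Waegeman. On objective mismatch in molecular retrieval from tandem mass spectrometry. arXiv:2602.16507, 2026.

[2] K. Dembczyński, W. Waegeman, W. Cheng, E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning* 88, 2012.

[3] J. Zhang, C. Scott. Label embedding via low-coherence matrices. *TMLR*, 2025.

[4] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, R. Urbanke. Comparing the bit-MAP and block-MAP decoding thresholds of Reed–Muller codes on BMS channels. arXiv:1601.06048, 2016.

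[5] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138, 2020.

[6] M. Heinonen, H. Shen, N. Zamboni, J. Rousu. Metabolite identification and molecular fingerprint prediction through machine learning. *Bioinformatics* 28, 2012.

[7] J.-P. Tillich, G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.* 9, 2000.

[8] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 56, 2010.

[9] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[10] E. Marczewski, H. Steinhaus. On a certain distance of sets and the corresponding distance of functions. *Colloq. Math.* 6, 1958.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

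[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

## A Related work

The bounds of [1] depend on the band and on the posterior at a given spectrum. For squared-loss label embedding, Zhang and Scott [3] bound the irreducible error by a coherence factor times the probability of a small posterior margin. Neither result makes the regret vanish at a fixed band without an assumption on the posterior. Theorem 3.2 derives the needed property from the noise.

Kudekar et al. [4] pass from vanishing bit error to vanishing block error using the weight distribution of Reed–Muller codes. Niles-Weed and Zadik [5] assume a uniform, nearly orthogonal prior and a signal strength separated from the critical one. Tillich and Zémor [7] prove that decoding error has a sharp threshold in the noise level. Sharpness alone allows two decoders to differ by a constant inside the threshold window, which Theorem 3.3 excludes.

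Three ideas below are borrowed. The covariance bound in Appendix C is the standard argument bounding the total influence of a monotone function. The $\frac12\log w$ window in Appendix D is the gap between threshold and maximum-likelihood decoding of random codes, and the tail estimate used there follows [8]. The outward displacement in Appendix E.3 is inspired by Nazarov's bound on Gaussian perimeter [9].

## B Proof of stability of similarity rules

We first check that focal loss, with parameter $\gamma\ge0$, has an admissible link. Its conditional risk at prediction $u$ is $qA(1-u)+(1-q)A(u)$, where $A(u)=\sum_{n\ge1}u^{n+\gamma}/n$ is strictly convex. The minimizer solves $A'(u)/A'(1-u)=q/(1-q)$, which gives strict monotonicity and symmetry. Since $A'(u)\ge u^\gamma$ and $A'(1-u)\le(1+\gamma)/u$, we get $u^{1+\gamma}\le(1+\gamma)q/(1-q)$.

We also use the fact that $\operatorname{dist}(x,y)=\|x-y\|_1/\sum_i\max(x_i,y_i)$ is a metric on nonnegative vectors [10]. It equals $1-U_{\rm Tan}(x,y)$ for $x\in[0,1]^m$ and binary $y$. Write $c=c_j$.

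**Proof of Lemma 3.1(a).** Let $p_j\ge1-\varepsilon$. Every nonzero binary $y\ne c$ satisfies
$$U_{\rm Cos}(y,c)\le\sqrt{w/(w+1)}\le1-1/(4w).$$
Candidates are ranked by $\langle\hat y,c_k\rangle/\sqrt{|c_k|}$. Hence $c$ is strictly first whenever a positive multiple of $\hat y$ is at sup-distance less than $w^{-3/2}/8$ from $c$. We check this for $\varepsilon=(2w)^{-C}$.

- For bitwise rules, $\|\hat y-c\|_\infty\le\phi(\varepsilon)$.
- For soft cosine, Cauchy–Schwarz gives $\hat y\propto\sqrt{|c|}\sum_kp_kc_k/\sqrt{|c_k|}$. This vector is within $\varepsilon\sqrt w$ of $c$.
- For binary and in-list cosine, $c$ has expected utility at least $1-\varepsilon$ and any other prediction at most $1-1/(4w)+\varepsilon$. So $\hat y=c$.
- For Tanimoto, the triangle inequality shows that the expected distance of $\hat y$ exceeds that of $c$ by at least $(2p_j-1)\operatorname{dist}(\hat y,c)$. So $\hat y=c$. ∎

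**Proof of Lemma 3.1(b).** Put $D=D_j$ and $\eta=\frac1{32}$. Expectations are conditional on $X$. The first-ranked candidate $c'$ maximizes $\langle\hat y,\cdot\rangle$, or equivalently minimizes the $\ell_1$ distance to $\hat y$. For bitwise rules,
$$0\le\langle\hat y,c'-c\rangle\le D-(1-2\phi(\eta))\,|c\setminus c'|,$$
which proves the claim. The soft and in-list cosine rules return a maximizer of $\langle q,\cdot\rangle$, so the same argument applies.

For the other rules it suffices to show that $\Delta=\|\hat y-c\|_1\le CD$. We may assume $D\le\eta w$, since otherwise $\|c'-c\|_1\le2w\le64D$. Then $\langle q,c\rangle\ge(1-2\eta)w$.

*Binary cosine.* Let $n=|\hat y|$ and $S=\langle q,\hat y\rangle\le w$. The prediction maximizes $S/\sqrt n$, so $S^2/n\ge(1-2\eta)^2w$ and $S/n>\frac12$. Removing a bit cannot help, which gives $q_i\ge S/(2n)>\frac14$ for $i\in\hat y$. Adding one cannot help, which gives $q_i\le S/(2n)\le\frac12$ for $i\notin\hat y$. Thus $\Delta\le D$.

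*Tanimoto.* We have $\mathbb E\operatorname{dist}(c,Y)\le\mathbb E\|c-Y\|_1/w\le\frac18$. Optimality and the triangle inequality give $\operatorname{dist}(\hat y,c)\le\frac14$, so $\Delta\le w/3$.

For a candidate $y$, put $T=U_{\rm Tan}(c,y)$ and $\alpha=\sum_{i\in c\triangle y}|\hat y_i-c_i|$. In moving from $c$ to $\hat y$, changes on $c\triangle y$ raise the numerator or lower the denominator, by $\alpha$ in total. The remaining changes do the opposite, by $\Delta-\alpha$ in total. The new denominator $M$ lies in $[w,3w]$, so
$$U_{\rm Tan}(\hat y,y)-T\le\frac{\alpha-T(\Delta-\alpha)}{M}\le\frac{2\alpha}w-\frac{T\Delta}{3w}.$$
The left side has nonnegative expectation, while $\mathbb E\alpha\le\eta\Delta+D$ and $\mathbb ET\ge\frac78$. Hence $\Delta\le9D$. ∎

## C Proofs of the upper bounds

**Proof of Theorem 3.2.** Condition on $J=j$ and on the readouts outside $c=c_j$. Then
$$F=\sum_{k\ne j}W_k,\qquad W_k=a_k\prod_{i\in c\setminus c_k}\Lambda_i,$$
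with constants $a_k\ge0$ and independent variables $\Lambda_i$. Call $i\in c$ *high* if $\Lambda_i\ge\tau_i$ and *low* if $\Lambda_i\le(1-\kappa)\tau_i$. Let $F_i$ be the sum of the terms containing $\Lambda_i$, and let $N_k$ count the high bits in $c\setminus c_k$.

Fix $t>0$ and put $g(x)=\min(x/t,1)$. Let $F'$ be $F$ with $\Lambda_i$ replaced by an independent copy. Then
$$\operatorname{Cov}\big(g(F),\mathbf 1[i\text{ not low}]\big)=\mathbb E\big[(g(F)-g(F'))\,\mathbf 1[i\text{ not low, its copy low}]\big].$$
The integrand is nonnegative. If $i$ is high, its copy is low and $F\le t$, the integrand is at least $\kappa F_i/t$. The covariance is therefore at least $\kappa^2\,\mathbb E[(F_i/t)\mathbf 1[i\text{ high},F\le t]]$.

By Cauchy–Schwarz, the sum of these covariances over $i\in c$ is at most $\sqrt w/4$. Consequently,
$$\mathbb E\sum_k\frac{W_k}tN_k\mathbf 1[F\le t]\le\frac{\sqrt w}{4\kappa^2}.\tag{1}$$

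Next we bound the terms with $N_k<\kappa d/2$. By Chebyshev's inequality, this event has probability at most $4/(\kappa d)$. It is decreasing in the variables $\Lambda_i$, $i\in c\setminus c_k$, and depends on no others. The function $W_k/\max(t,F)$ is nondecreasing in each of these variables. Harris's inequality [11] states that an increasing and a decreasing function of independent variables are nonpositively correlated. Applying it with the other variables fixed gives
$$\mathbb E\sum_k\frac{W_k}{t}\mathbf 1[F\le t,\ N_k<\kappa d/2]\le\frac4{\kappa d}\,\mathbb E\sum_k\frac{W_k}{\max(t,F)}\le\frac4{\kappa d}.\tag{2}$$

Since $\kappa\le\frac12$, (1) and (2) yield
$$\mathbb E\Big[\frac Ft\mathbf 1[F\le t]\Big]\le\frac{\sqrt w}{2\kappa^3d}+\frac4{\kappa d}\le\frac{3\sqrt w}{2\kappa^3d}.$$
Integrate against $dt/t$ over $[a,eb]$. When $a\le F\le b$, the integral inside the expectation is $1-F/(eb)>\frac12$. This proves the first bound.

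For Gaussian readouts, condition instead on $J=j$ and on the component of $Z$ orthogonal to $c$. As a function of the remaining standard normal coordinate $\langle Z,c\rangle/\sqrt{|c|}$, each nonzero $p_k/p_j$ has logarithmic derivative $-s|c\setminus c_k|/\sqrt{|c|}\le-sd/\sqrt w$. The same upper bound holds for their sum $F$. Thus $a\le F\le b$ confines this coordinate to an interval of length at most $\sqrt w\log(b/a)/(sd)$. ∎

**Proof of Theorem 3.3.** Suppose the rule ranks $c_j$ first whenever $p_j\ge\theta$. The probability that $J$ belongs to the optimal list of length $K$ and has $p_J<\varepsilon$ is at most $K\varepsilon$, as one sees by conditioning on $X$. Therefore
$$\mathcal R_K\le K\varepsilon+\mathbb P(\varepsilon\le p_J<\theta).\tag{3}$$
Take $\theta=1-(2w)^{-C}$ and $\varepsilon=1/(2Kw)$. The last event implies $(2w)^{-C}\le F\le2Kw$. Apply Theorem 3.2 and $d\le w$. ∎

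**Proof of Corollary 3.5.** For (a), use (3) with $\theta=\frac{31}{32}$ and $\varepsilon=\rho$, together with the Gaussian bound in Theorem 3.2.

For (b), fix $\eta>0$. If $s^2w\ge2\log l/(1+2\eta)$, part (a) gives the upper bound up to a factor $\sqrt{1+2\eta}$. Otherwise, let $L_j=\exp(s\langle Z,c_j\rangle-s^2w/2)$. Then
$$H_1^\star=\frac1l\mathbb E\max_jL_j\le\frac1l\Big(\sum_j\mathbb EL_j^{1+\eta}\Big)^{1/(1+\eta)}=\exp\Big(\frac{\eta s^2w}2-\frac{\eta\log l}{1+\eta}\Big),$$
which is at most a fixed negative power of $l$. Now let $\eta\to0$.

The lower bound is Theorem 3.4 at fixed $s$. There $V=s^2$, and the construction below has $\log l=(1+o(1))s^2w/2$. ∎

## D Proof of the lower bound

In this appendix, constants depend on $P_0$ and $P_1$. Note that $\mathbb E_{P_1}\psi>0$ and $V>0$.

**Construction.** Take $a=\lfloor w/\log w\rfloor$ disjoint pairs of *core* bits. Each of $n$ *ordinary* candidates picks one bit from every pair, independently and uniformly, and has $w-a$ private bits. Write $b_j(t)\in\{1,2\}$ for the choice of candidate $j$ in pair $t$. One further candidate, the *hub*, has all $2a$ core bits and $w-2a$ private bits. Thus $\sigma_{\max}\le a/w$. It suffices to prove the bound on average over the choices $b_j$.

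Condition on $J=1$, an ordinary candidate, and let $\mathcal G$ denote the core readouts. Put
$$r_{t,b}=\frac{e^{\psi(X_{t,b})}}{e^{\psi(X_{t,1})}+e^{\psi(X_{t,2})}},\qquad L_j=\prod_{t=1}^a2r_{t,b_j(t)}\prod_{i\text{ private to }j}e^{\psi(X_i)}.$$
The posterior probabilities of ordinary candidates are proportional to the $L_j$. Given $\mathcal G$, the pairs $(b_j,L_j)$ are independent, and $\mathbb P(b_1(t)=b\mid\mathcal G)=r_{t,b}$. For $j\ge2$ and $g\ge0$, a change of measure gives
$$\mathbb E[L_j\,g(b_j,L_j)\mid\mathcal G]=\mathbb E[g(b_1,L_1)\mid\mathcal G].\tag{4}$$

Split $S=\log L_1$ into its independent core and private parts. The core part is a sum of $a$ i.i.d. terms with mean in $[0,\log2]$. Their variance is bounded, because $r\log^2r$ is bounded on $[0,1]$. The mean $\mu=\mathbb ES=(1+o(1))w\,\mathbb E_{P_1}\psi$ does not depend on $n$. Set
$$n=\lceil e^\mu\rceil,\qquad u_0=\mu-\tfrac12\log w+\log\log w,\qquad u_1=\mu-2\log\log w .$$

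**Step 1: The true candidate.** By the Berry–Esseen theorem, the distribution function of the private part is uniformly within $C/\sqrt w$ of the normal one with the same mean and variance. In particular, $S$ lies in any given unit interval with probability at most $C/\sqrt w$.

Let $T$ be the event that the core part is within $\sqrt w/(\log w)^{1/4}$ of its mean. Chebyshev's inequality gives $\mathbb P(T)\to1$. Uniformly on $T$,
$$\mathbb P(S\le u_0\mid\mathcal G,b_1)=\tfrac12+o(1),\qquad\mathbb P(u_0<S\le u_1\mid\mathcal G,b_1)=\frac{(1+o(1))\log w}{\sqrt{8\pi Vw}}.\tag{5}$$

**Step 2: No single competitor is large.** Using (4) and summing over unit intervals,
$$\mathbb P\Big(\max_{2\le j\le n}L_j>e^{u_0}\Big)\le n\,\mathbb E\big[e^{-S}\mathbf 1[S>u_0]\big]\le\frac{Cne^{-u_0}}{\sqrt w}=O(1/\log w).$$

**Step 3: Together, the competitors cover the core.** Let
$$N_{t,b}=\sum_{j=2}^nL_j\,\mathbf 1[b_j(t)=b,\ L_j\le e^{u_0}].$$
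By (4), its mean given $\mathcal G$ is $(n-1)\mathbb P(b_1(t)=b,S\le u_0\mid\mathcal G)$, and its conditional variance is at most $ne^{u_0}=o(n^2)$. By (5), $N_{t,b}/n-r_{t,b}/2\to0$ in $L^1$, uniformly in $t$ and $b$.

The variables $\min_br_{t,b}$ are i.i.d. and positive. So there is a constant $\alpha>0$ such that $\sum_t\min_bN_{t,b}\ge\alpha an$ with probability tending to one.

**Step 4: The hub is retrieved.** Let $A$ be the event that
$$u_0<S\le u_1,\qquad\max_{2\le j\le n}L_j\le e^{u_0},\qquad\sum_t\min_bN_{t,b}\ge\alpha an.$$
The last two conditions and $T$ do not involve the private readouts of candidate 1. By (5) and Steps 2 and 3, $\mathbb P(A)\ge(1-o(1))\log w/\sqrt{8\pi Vw}$.

On $A$, candidate 1 is the unique most probable ordinary candidate, and every $L_j\le n/\log^2w$. Fix an ordinary $k$, and let $\Delta_{jk}$ count the pairs on which $b_j$ and $b_k$ differ. For both similarities and every ordinary $j\ne k$,
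$$U(\text{hub},c_j)-U(c_k,c_j)\ge\Delta_{jk}/(2w).$$
The difference is at least $-1$ for $j=k$, and nonnegative when $c_j$ is the hub. So the hub's advantage over $c_k$ in expected similarity is at least a positive multiple of
$$\frac1{2w}\sum_jL_j\Delta_{jk}-L_k\ge\frac{\alpha an}{2w}-\frac n{\log^2w}>0$$
for large $w$. Both in-list rules therefore return the hub. So do the BCE and soft cosine rules, which rank by expected cosine similarity when weights are equal.

Modify any of these rules to return the most probable ordinary candidate whenever it would return the hub. By symmetry, this raises the average hit rate by at least $(n\,\mathbb P(A)-1)/(n+1)$. As $n$ is exponential in $w$, Theorem 3.4 follows. ∎

## E Proof that retrieval does not collapse

Write $\mathbb P_j$ for the law given $J=j$, and put $\lambda=\log(8/h^2)>2$. Call $j$ *good* if $\mathbb P_j(p_j\ge h/2)\ge h/4$. As in (3), $h\le h/2+\mathbb P(p_J\ge h/2)$, so at least $hl/4$ indices are good. We will prove that every good $j$ satisfies
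$$\mathbb P_j(s^2D_j\le C\lambda)\ge\xi:=\max\big\{e^{-C\lambda\log\log(16l)},\ e^{-Ch^{-6}}\big\}.\tag{6}$$

### E.1 From approximate to exact retrieval

Measure distances between candidates by $s\|c_j-c_k\|$. By (6) and Lemma 3.1(b), for good $j$ the output is within distance $R$ of $c_j$ with $\mathbb P_j$-probability at least $\xi$, where $R^2=C\lambda$. For every event $A$, Cauchy–Schwarz gives
$$\mathbb P_k(A)\ge\mathbb P_j(A)^2\exp(-s^2\|c_j-c_k\|^2).\tag{7}$$

For $A=\{p_j\ge h/2\}$, the uniform prior gives $\sum_k\mathbb P_k(A)=\mathbb E_j[\mathbf 1_A/p_j]\le(2/h)\mathbb P_j(A)$. By (7), at most $N=e^{\lambda+4R^2}$ candidates lie within $2R$ of a good candidate.

For each good $j$, some candidate $k(j)$ within distance $R$ is therefore returned with $\mathbb P_j$-probability at least $\xi/N$. By (7), it is returned with probability at least $(\xi/N)^2e^{-R^2}$ when it is itself the truth. Good indices with the same $k(j)$ are within $2R$ of each other, so there are at most $N$ of them. Hence
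$$H_1\ge\frac h{4N}\Big(\frac\xi N\Big)^2e^{-R^2}\ge\xi^2e^{-C\lambda},$$
which is Theorem 3.6.

To prove (6), fix a good $j$ and put $v_k=s\mathbf 1_{c_k\triangle c_j}$. After changing the signs of the noise coordinates in $c_j$, the posterior is proportional to
$$W_k(z)=\exp\big(\langle z,v_k\rangle-\|v_k\|^2/2\big),$$
where $z$ has the standard Gaussian density $\nu$ and $W_j=1$. Write
$$\delta_i=|q_i-c_{j,i}|=\sum_kp_k\mathbf 1[i\in c_k\triangle c_j].$$

### E.2 The nearly polynomial bound

Let $\beta=128\log\log(16l)$, and let $Q$ have density proportional to $p_j^\beta\nu$. Since $\mathbb E_\nu p_j^\beta\ge(\mathbb E_\nu p_j)^\beta\ge e^{-\beta\lambda}$, we have $Q\le e^{\beta\lambda}\nu$. Put $\bar\delta_i=\mathbb E_Q\delta_i$.

**Step 1: Few means are large.** We have $\nabla\log p_j=-s\delta$, so integration by parts gives $\theta:=\mathbb E_Qz=-\beta s\bar\delta$. By Jensen's inequality, $e^{\|\theta\|^2}\le\mathbb E_Qe^{\langle\theta,z\rangle}\le e^{\beta\lambda+\|\theta\|^2/2}$. Thus
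$$s^2\sum_i\bar\delta_i^2\le2\lambda/\beta.\tag{8}$$

**Step 2: The sum of the means.** We have $p_k\le\min(1,W_k)\le\sqrt{W_k}$ and $\mathbb E_\nu\sqrt{W_k}=e^{-\|v_k\|^2/8}$. Hence $\mathbb E_Q\sum_kp_ke^{\|v_k\|^2/8}\le le^{\beta\lambda}$, and Jensen's inequality gives
$$s^2\sum_i\bar\delta_i=\mathbb E_Q\sum_kp_k\|v_k\|^2\le8(\log l+\beta\lambda).\tag{9}$$

**Step 3: A tail bound for each bit.** The function
$$(z,t)\mapsto\nu(z)\Big(\sum_kW_k(z)\,e^{t\mathbf 1[i\in c_k\triangle c_j]}\Big)^{-\beta}$$
is log-concave. Marginals of log-concave functions are log-concave [12]. So $t\mapsto\log\mathbb E_Q(1+(e^t-1)\delta_i)^{-\beta}$ is concave and lies below its tangent at zero, which is $-\beta t\bar\delta_i$. Taking $t=-\log2$ gives
$$\mathbb E_Qe^{\beta\delta_i/2}\le\mathbb E_Q(1-\delta_i/2)^{-\beta}\le e^{\beta\bar\delta_i}.$$
If $\bar\delta_i\le\frac1{128}$, Markov's inequality and convexity of the exponential yield
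$$Q(\delta_i>\tfrac1{32})\le\frac{e^{\beta\bar\delta_i}-1}{e^{\beta/64}-1}\le128\,\bar\delta_i\,\frac{e^{\beta/128}-1}{e^{\beta/64}-1}\le\frac{128\,\bar\delta_i}{\log(16l)}.$$

Use (8) to count the bits with $\bar\delta_i>\frac1{128}$, and (9) to sum over the others:
$$\mathbb E_Q[s^2D_j]\le\frac{2\cdot128^2\lambda}\beta+\frac{1024(\log l+\beta\lambda)}{\log(16l)}\le C\lambda .$$
The event $s^2D_j\le2C\lambda$ thus has $Q$-probability at least $\frac12$, and $\nu$-probability at least $\frac12e^{-\beta\lambda}$. This is the first bound in (6).

### E.3 The dimension-free bound

Call $k$ *far* if $\|v_k\|^2\ge100\lambda$. All sums in this subsection run over far indices. Let $f=\sum_kW_k$.

If $f\le\frac1{64}$, the far candidates have posterior mass at most $\frac1{64}$. For every bit counted by $D_j$, the other candidates then contribute more than $\frac1{64}$ to $\delta_i$. Their total contribution to $s^2\sum_i\delta_i$ is at most $100\lambda$, so $s^2D_j\le6400\lambda$. It remains to bound $\nu(f\le\frac1{64})$ from below.

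Define $\Psi(x)=-\log\mathbb E_\nu e^{-xf}$ and $x_0=h/2$. Since $j$ is good, $\Psi(x_0)\le1+\log(4/h)\le2\lambda$. We claim that
$$x\Psi'(x)\le\tfrac56\Psi(x)\qquad(x\ge x_0).\tag{10}$$

Fix such an $x$ and now let $Q=e^{\Psi(x)-xf}\nu$. Then $\mathbb E_Qf=\Psi'(x)$ and $\mathrm{KL}(Q\|\nu)=\Psi(x)-x\Psi'(x)$. Put $a_k=xW_k$ and
$$G(z)=\sum_ka_k\frac{v_k}{\|v_k\|^2},\qquad M(z)=\nabla G(z)=\sum_ka_k\frac{v_kv_k^\top}{\|v_k\|^2}\succeq0 .$$
All these functions grow at most exponentially, so integration by parts gives
$$B:=\mathbb E_Q[\operatorname{tr}M-\langle z,G\rangle]=\mathbb E_Q\langle x\nabla f,G\rangle=\mathbb E_Q\sum_{k,k'}a_ka_{k'}\frac{\langle v_k,v_{k'}\rangle}{\|v_k\|^2}.$$
The vectors $v_k/s$ are binary, so $0\le\langle v_k,v_{k'}\rangle\le\|v_{k'}\|^2$. Termwise comparison with the last sum shows that
$$\mathbb E_Q\sum_ka_k^2\le B,\qquad\mathbb E_Q\operatorname{tr}(M^2)\le B,\qquad\mathbb E_Q\|G\|^2\le B/100.\tag{11}$$

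**Step 1: A lower bound on $B$.** We have $\log W_k=\log a_k+\log(1/x)\le a_k+\lambda$. By the definition of $B$ and (11),
$$B=\mathbb E_Q\sum_ka_k\Big(\frac12-\frac{\log W_k}{\|v_k\|^2}\Big)\ge0.49\,x\Psi'(x)-\frac B{100}.$$
Thus $B\ge0.48\,x\Psi'(x)$.

**Step 2: An upper bound on $B$.** The map $z\mapsto z+G(z)$ is the gradient of a strictly convex function, so it is injective. Hence $\int\nu(z+G)\det(I+M)\,dz\le1$. Write this integral as an expectation under $Q$ and apply Jensen's inequality. Using $\log\det(I+M)\ge\operatorname{tr}M-\frac12\operatorname{tr}(M^2)$ and (11), we obtain
$$\mathrm{KL}(Q\|\nu)\ge\mathbb E_Q\big[\log\det(I+M)-\langle z,G\rangle-\tfrac12\|G\|^2\big]\ge0.49\,B .$$

The two steps give $\Psi(x)-x\Psi'(x)\ge\frac15x\Psi'(x)$, which is (10).

Integrating (10) yields $\Psi(x)\le2\lambda(x/x_0)^{5/6}$. At $x=(256\lambda)^6x_0^{-5}$, this reads $\Psi(x)\le x/128$. Therefore
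$$\nu\big(f\le\tfrac1{64}\big)\ge e^{-\Psi(x)}-e^{-x/64}\ge\tfrac12e^{-x/128}.$$
Finally, $\lambda^6\le C/h$, so $x\le Ch^{-6}$. This proves the second bound in (6) and completes the proof of Theorem 3.6. ∎
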